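# A Short Proof of Achievability for Coded Caching with Offline Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded caching uses the users' local storage to shorten a broadcast. In the hotplug model of Ma and Tuninetti, only some users make a request, and at placement time the server knows how many will do so but not which ones. The main theorem for this model gives three families of achievable memory-load points. We prove the whole theorem by elementary linear algebra, without invoking any classical caching scheme. Each file is read as an alternating multilinear form, and each user is assigned a vector. One identity then yields two of the families, and a restriction to hyperplanes yields the third. We also give a self-contained proof of the accompanying optimality guarantees, in the form established by the original argument, whose "factor of two" is the constant 2.00884.

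## I. Introduction

Maddah-Ali and Niesen (MAN) [2] showed that suitably filled caches allow one transmission to serve several users. Yu, Maddah-Ali and Avestimehr (YMA) [3] showed that, when requests repeat, some of these transmissions can be rebuilt from the others and may be omitted. The resulting load is within a factor 2.00884 of optimal [4]. For small caches and no more files than users, Chen, Fan and Letaief [5] reached the cut-set bound by caching sums of pieces of different files.

These works assume that every user makes a request. Ma and Tuninetti [1] removed this assumption. Their achievability theorem combines three constructions: the YMA scheme with fictitious requests, the YMA delivery on top of a Maximum Distance Separable (MDS) code, and an MDS-coded version of [5].

The closest later works are by Tuninetti. In [6], classical schemes with "row-wise" placement are carried over to the hotplug model by a Reed–Solomon code, which recovers part of the theorem. In [7], the YMA scheme for the active users is embedded by means of Reed–Muller codes, which improves the second construction of [1].

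A proof by embedding has two layers: the embedding itself and the correctness of the embedded scheme. This paper replaces both by one direct computation.

*Contributions.*

1. We prove the achievability theorem [1, Theorem 1] for all parameters. The only tools are the Vandermonde determinant and the coordinates of an alternating form. No omitted transmission has to be rebuilt, because in a suitable basis the omitted symbols are zero. The same proof gives the improved points of [7].
2. We derive the optimality guarantees [1, Theorem 2] from a single converse bound of [4], which we also prove. As in the proof given in [1], the gap obtained is 2.00884 and not exactly 2. The achievability proof does not use this part.

*Paper Outline.* Section II gives the model and the tools. Section III states the results and compares the proofs. Section IV works through an example, and Section V concludes. Appendices A and B contain the entire achievability proof. Appendix C proves the optimality guarantees.

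## II. Problem Formulation and Known Results

### A. Notation Convention

- We write $[b]=\{1,\dots,b\}$ and $[0:b]=\{0,\dots,b\}$.
- We set $\binom ab=0$ unless $a\ge b\ge0$.
- A set used as a subscript denotes a collection, as in $Z_{\mathcal S}=(Z_k:k\in\mathcal S)$.

### B. Problem Formulation

A $(K,K',N)$ hotplug system has $K$ users and $N$ independent uniform files $F_1,\dots,F_N$ of $B$ bits each. The number $K'\in[K]$ of active users is known in advance. Throughout,
$$r':=\min\{N,K'\}.$$

*Placement Phase.* User $k$ stores a function $Z_k$ of the files, of at most $MB$ bits.

*Delivery Phase.* A set $\mathcal I$ of $K'$ users becomes active, and each $k\in\mathcal I$ requests a file $d_k$. The server broadcasts a message $X$ of at most $RB$ bits. Each $k\in\mathcal I$ must recover $F_{d_k}$ from $X$ and $Z_k$. The active set and the requests are public, since announcing them takes a number of bits independent of $B$.

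*Performance.* A pair $(M,R)$ is achievable if, asymptotically as $B\to\infty$, one placement permits this for all active sets and requests. The least achievable load is $R^\star(M)$. Running different schemes on different parts of the files achieves convex combinations of achievable pairs. Long files are processed block by block, so it suffices to describe a scheme on one block.

### C. Known Results from Linear Algebra

Fix a finite field $\mathbb F$ of characteristic two with distinct elements $\alpha_1,\dots,\alpha_K$. A *symbol* is an element of $\mathbb F$. Let $V=\mathbb F^L$, where $L\ge K'$.

*User Vectors.* Assign to user $k$ the vector $\mathbf v_k=(1,\alpha_k,\dots,\alpha_k^{L-1})$. By the Vandermonde determinant, any $K'$ of these vectors are linearly independent. Let $\mathcal D=\{d_k:k\in\mathcal I\}$, so that $|\mathcal D|\le r'$. By independence, for each $n\in\mathcal D$ there is a linear map $\phi_n:V\to\mathbb F$ such that, for all $k\in\mathcal I$,
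$$\phi_n(\mathbf v_k)=\begin{cases}1,&d_k=n,\\0,&d_k\ne n.\end{cases}\tag{1}$$
These maps, and all bases below, are chosen by a fixed public rule.

*Alternating Forms.* A *$t$-form* is a multilinear map $V^t\to\mathbb F$ that vanishes whenever two arguments are equal. A $0$-form is a scalar. In characteristic two, the order of the arguments does not matter.

Given any basis of $V$, the *coordinates* of a $t$-form are its values on the $\binom Lt$ subsets of $t$ basis vectors. They determine the form, by multilinearity. They can be prescribed arbitrarily, by taking a linear combination of the $t\times t$ minors of the arguments.

## III. Main Results

### A. Achievability

**Theorem 1 (Achievability).** *In a $(K,K',N)$ hotplug system, the lower convex envelope of the following points is achievable:*
$$(M,R)=\left(N\frac{\binom{L-1}{t-1}}{\binom Lt},\ \frac{\binom L{t+1}-\binom{L-r'}{t+1}}{\binom Lt}\right)\tag{2}$$
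*for all integers $L\ge K'$ and $t\in[0:L]$, and, if $N\le K'$,*
$$(M,R)=\left(\frac1{K'},\ N\Big(1-\frac1{K'}\Big)\right).\tag{3}$$

This contains all three parts of [1, Theorem 1].

- The *baseline* points are (2) with $L=K$.
- The *new1* points have the load of (2) with $L=K'$, at memory $N\binom{K-1}{t-1}/\binom{K'}t$. They follow because $\binom{K'-1}{t-1}\le\binom{K-1}{t-1}$.
- The *new2* point is (3).

The fact that the smaller memory suffices when $L=K'$ is due to Tuninetti [6, footnote 2], [7]. Our contribution is the proof.

*The Schemes.* For (2), file $n$ is a $t$-form $F_n$, and user $k$ stores $F_n(\mathbf v_k,\cdot,\dots,\cdot)$ for every $n$. The server sends the $(t+1)$-form $X=\sum_{n}\phi_n\wedge F_n$. Inserting $\mathbf v_k$ into $X$ gives $F_{d_k}$ plus cached terms, which proves decodability. The form $X$ vanishes on the common kernel of the $\phi_n$, which gives the load.

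For (3), the files are linear forms and user $k$ stores $\sum_nF_n(\mathbf v_k)$. When all files are requested, the server sends the restriction of each $F_n$ to $\ker\phi_n$.

*Comparisons.* The table lists the steps that are removed.

| Step | In [1] | Here |
|---|---|---|
| Baseline and new1 | Two constructions | Two values of $L$ |
| Offline users | Fictitious requests, or an MDS code of length $\binom Kt$ | One vector per user |
| The saving $\binom{L-r'}{t+1}$ | Leaders and the reconstruction lemma of [3] | Coordinates equal to zero |
| Decoding | Rebuild messages, extract subfiles, invert the code | One substitution |
| Delivery for new2 | Two rounds, with leaders | One restriction per file |

The embedding in [6] covers new2 and the case $t=1$ of new1, and it calls a classical scheme as a subroutine. We know [7] only from its announcement in [6] and part of its introduction, so we compare with its stated method, which is to embed the YMA scheme. Appendix A needs neither a Reed–Muller code nor the YMA scheme. Its special case $L=K'=K$ proves the YMA load.

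*Origin of the Ideas.* Giving the users vectors in general position comes from [1], and the associated change of basis is explicit in [6]. For $L=K'$, the coordinates of $X$ in the basis $(\mathbf v_k)_{k\in\mathcal I}$ are the MAN messages [2]. The scheme for (3) is that of [1], [5], and only its description and verification are shortened.

The decoding identity is the textbook Leibniz rule for contracting a wedge product. Related signed or determinantal identities appear, in coordinates, in cache-aided linear function retrieval and computation [8]–[10]. Determinants and exterior algebra were used earlier to build storage codes [11], [12].

### B. Optimality Guarantees

Let $R^{\rm base}(M)$ be the lower convex envelope of (2) with $L=K$. Define
$$c:=\sup_{y>0}\,(1-e^{-y})\big(1+\sqrt{1+y^{-2}}\big).\tag{4}$$
Numerically, $c=2.008839\ldots<2.00884$, and the supremum is attained near $y=6.18$.

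**Theorem 2 (Optimality Guarantees).** *In a $(K,K',N)$ hotplug system with $M\in[0,N]$, the following hold.*

1. *If $r'=1$, then $R^\star=R^{\rm base}=1-M/N$.*
2. *If $K'=N=2$, then $R^\star=\max\{2-2M,\ 3/2-M,\ 1-M/2\}$.*
3. *If $K'=2$ and $N\ge3$, then $R^\star=\max\{2-3M/N,\ 1-M/N\}$.*
4. *If $N\le K'$ and $M\le1/K'$, then $R^\star=N(1-M)$.*
5. *If $N\ge\binom{K'+1}2$ and $M\le N/K'$, then $R^\star=K'-\binom{K'+1}2M/N$.*
6. *If $M\ge N(1-1/K)$, then $R^\star=R^{\rm base}=1-M/N$.*
7. *In all cases, $R^{\rm base}\le c\,R^\star$.*

These are the statements proved in [1, Appendix A]. The printed theorem in [1] differs in three places. Item 4 gives the range $M\le N/K'$, although the corner point it declares optimal is at $M=1/K'$. Item 5 prints the value of its corner point for $K'=2$. Item 7 rounds 2.00884 to 2, and we do not claim the literal factor 2.

## IV. The Case $K\ge K'=4$ and $N=2$

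Take $L=4$. Label the active users $1,\dots,4$, and let their requests be $(1,1,2,2)$. On the basis $\mathbf v_1,\dots,\mathbf v_4$, the map $\phi_1$ takes the values $(1,1,0,0)$ and $\phi_2$ takes the values $(0,0,1,1)$.

*Case $M=1/2$: First scheme.* For $t=1$, each file is a linear form with four coordinates. User $k$ stores $F_1(\mathbf v_k)$ and $F_2(\mathbf v_k)$. The server describes
$$X(\mathbf x,\mathbf y)=\sum_{n=1}^2\big(\phi_n(\mathbf x)F_n(\mathbf y)+\phi_n(\mathbf y)F_n(\mathbf x)\big).$$
Then $X(\mathbf v_k,\mathbf y)$ equals $F_{d_k}(\mathbf y)$ plus a combination of the two cached symbols. In the basis $\mathbf v_1,\ \mathbf v_3,\ \mathbf v_1+\mathbf v_2,\ \mathbf v_3+\mathbf v_4$, one of the six coordinates vanishes:
$$X(\mathbf v_1+\mathbf v_2,\ \mathbf v_3+\mathbf v_4)=0.$$
The load is therefore $5/4$. Expanding this equation by bilinearity gives the four-term YMA relation among the MAN messages.

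*Case $M=1/4$: Second scheme.* User $k$ stores $F_1(\mathbf v_k)+F_2(\mathbf v_k)$. The server sends $F_1$ at $\mathbf v_1+\mathbf v_2,\mathbf v_3,\mathbf v_4$ and $F_2$ at $\mathbf v_1,\mathbf v_2,\mathbf v_3+\mathbf v_4$, for a load of $3/2$. User 1 removes $F_2(\mathbf v_1)$ from its cached symbol and then knows $F_1$ on a basis. The other users do likewise.

## V. Conclusion

Reading files as alternating forms makes the placement usable in every basis. The server can therefore choose its basis after seeing the requests, and this freedom handles both offline users and repeated requests. The argument does not decide whether $R^\star$ is independent of $K$ in general.

## Appendix A. Proof of Theorem 1: First Scheme

Fix $L\ge K'$ and $t\in[0:L]$.

*Placement Phase.* Read a block of $\binom Lt$ symbols of file $n$ as the coordinates of a $t$-form $F_n$ in the standard basis of $V$. User $k$ completes $\mathbf v_k$ to a basis. In that basis it stores, for every $n$, the $\binom{L-1}{t-1}$ coordinates of $F_n$ that involve $\mathbf v_k$. This is the memory in (2). By multilinearity, user $k$ can evaluate every $F_n$ at every tuple that contains $\mathbf v_k$.

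*Delivery Phase.* With $\phi_n$ as in (1), define
$$X(\mathbf x_0,\dots,\mathbf x_t)=\sum_{i=0}^t\ \sum_{n\in\mathcal D}\phi_n(\mathbf x_i)\,F_n(\mathbf x_j:j\ne i).\tag{5}$$
This map is multilinear. If $\mathbf x_a=\mathbf x_b$ with $a\ne b$, the terms $i=a$ and $i=b$ cancel, and all other terms vanish. Hence $X$ is a $(t+1)$-form.

There are at most $r'$ maps $\phi_n$, so their common kernel has dimension at least $L-r'$. Choose a basis of $V$ in which the last $L-r'$ vectors lie in this kernel. By (5), the $\binom{L-r'}{t+1}$ coordinates of $X$ that involve only these vectors are zero. The server sends the other $\binom L{t+1}-\binom{L-r'}{t+1}$ coordinates. This is the load in (2), and every active user now knows $X$.

*Correctness.* Let $k\in\mathcal I$, and put $\mathbf x_0=\mathbf v_k$ in (5). By (1), the term $i=0$ is $F_{d_k}(\mathbf x_1,\dots,\mathbf x_t)$. Every other term evaluates files at a tuple containing $\mathbf v_k$, so user $k$ can compute and subtract it. Since $\mathbf x_1,\dots,\mathbf x_t$ are arbitrary, user $k$ recovers $F_{d_k}$. ∎

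## Appendix B. Proof of Theorem 1: Second Scheme

Let $N\le K'$ and $L=K'$.

*Placement Phase.* Read a block of $K'$ symbols of file $n$ as a linear form $F_n$ on $V$. User $k$ stores the single symbol $\sum_{n=1}^NF_n(\mathbf v_k)$.

*Delivery Phase.* If some file is not requested, the server sends the requested files in full. This takes at most $(N-1)K'\le N(K'-1)$ symbols. Otherwise, it sends the restriction of each $F_n$ to the hyperplane $\ker\phi_n$, which takes $N(K'-1)$ symbols. This gives (3).

*Correctness.* Consider the second case, and let $k\in\mathcal I$. For $n\ne d_k$ we have $\mathbf v_k\in\ker\phi_n$, so the broadcast reveals $F_n(\mathbf v_k)$. The cached symbol then gives $F_{d_k}(\mathbf v_k)$. User $k$ now knows $F_{d_k}$ on the hyperplane $\ker\phi_{d_k}$ and at the vector $\mathbf v_k$ outside it, and hence on all of $V$. ∎

## Appendix C. Proof of Theorem 2

The following bound is a form of [4, Theorem 2], and the entropy argument follows that paper.

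**Lemma 1.** *Let $0<a\le r'$ and $s=\lceil a\rceil$. Put $w_j=1$ for $j<s$ and $w_s=a-s+1$, and define*
$$\lambda_k=\frac1{N-k+1}\sum_{j=k}^sjw_j,\qquad k\in[s].$$
*Let $\ell\in[s]$ be the largest index with $\lambda_\ell\ge\ell-1$. Then $R^\star(M)\ge a-\lambda_\ell M$.*

*Proof.* Fix a scheme and measure entropy in units of $B$ bits. Let $h(k,j)$ be the average of $H(Z_{\mathcal S}|F_{\mathcal T})$ over all sets $\mathcal S$ of $k$ users and $\mathcal T$ of $j$ files. For $k\in[s]$, put
$$g_k=\frac{h(k,k-1)}k,\qquad b_k=\frac{h(k,k-1)-h(k,k)}k\ge0.$$
Then $g_1\le M$, and
$$b_k\le\frac{g_k}{N-k+1},\qquad g_{k+1}\le g_k-b_k\quad(\text{the latter for }k<s).\tag{6}$$
The first inequality is the average of $\sum_{n\notin\mathcal T}I(Z_{\mathcal S};F_n|F_{\mathcal T})\le H(Z_{\mathcal S}|F_{\mathcal T})$, which holds because the files are independent. The second is Han's inequality $h(k+1,k)/(k+1)\le h(k,k)/k$. It holds because $h(\cdot,j)$ is concave, by submodularity, and vanishes at $0$.

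Let users $1,\dots,s$ be active and request files $1,\dots,s$. Since user $k$ decodes $F_k$,
$$H(X|Z_{[k-1]},F_{[k-1]})\ge H(X|Z_{[k]},F_{[k-1]})=H(F_k|Z_{[k]},F_{[k-1]})+H(X|Z_{[k]},F_{[k]}).$$
Summing over $k$ and using $w_k\le1$ gives $R\ge\sum_kw_kH(F_k|Z_{[k]},F_{[k-1]})$. Averaging over all relabelings of users and files gives
$$R\ge\sum_{k=1}^sw_k(1-kb_k)=a-T_1,\qquad\text{where } T_k:=\sum_{j=k}^sjw_jb_j.$$

We show that $T_k\le\lambda_kg_k$ for $k=s,s-1,\dots,\ell$. The case $k=s$ follows from (6). For $\ell\le k<s$, the choice of $\ell$ gives $\lambda_{k+1}<k$. Hence, by induction and (6),
$$T_k\le kb_k+\lambda_{k+1}(g_k-b_k)\le\Big(\frac{k-\lambda_{k+1}}{N-k+1}+\lambda_{k+1}\Big)g_k=\lambda_kg_k.$$
For $k<\ell$ we have $k\le\lambda_\ell$, so $kb_k\le\lambda_\ell(g_k-g_{k+1})$. Adding these inequalities to $T_\ell\le\lambda_\ell g_\ell$ gives $T_1\le\lambda_\ell g_1\le\lambda_\ell M$. ∎

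### A. Items 1–6: Exact Optimality

Lemma 1 gives four bounds.

- **(i)** $R^\star\ge1-M/N$. Take $a=1$.
- **(ii)** $R^\star\ge N(1-M)$ if $N\le K'$. Take $a=N$. Then $\lambda_k$ is the mean of $k,\dots,N$, which is at most $N$.
- **(iii)** $R^\star\ge3/2-M$ if $N=K'=2$. Take $a=3/2$. Then $\lambda_1=\lambda_2=1$.
- **(iv)** $R^\star\ge K'-CM/N$ if $N\ge C:=\binom{K'+1}2$. Take $a=K'$. Then $\lambda_k\le(C-k+1)/(N-k+1)\le C/N$.

Each bound is met on the segment joining two points of Theorem 1.

| Bound | Endpoints | Source of the endpoints |
|---|---|---|
| (i) | $(N-N/L,\ 1/L)$ and $(N,0)$ | (2) with $t=L-1,L$ |
| (ii) | $(0,N)$ and $(1/K',\ N-N/K')$ | (2) with $t=0$, and (3) |
| (iii) | $(1/2,1)$ and $(1,1/2)$ | (3), and (2) with $L=2$, $t=1$ |
| (iv) | $(0,K')$ and $(N/K',\ (K'-1)/2)$ | (2) with $L=K'$, $t=0,1$ |

Items 4 and 5 are rows (ii) and (iv), and Item 6 is row (i) with $L=K$. Item 2 combines rows (ii), (iii) and (i) with $L=2$. Item 3 combines rows (iv) and (i) with $L=2$. For Item 1, the baseline points $(0,1)$ and $(N,0)$ both meet (i).

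### B. Item 7: Constant Gap

As in [1], [4], we compare with the decentralized load
$$D(M):=\sum_{i=1}^{r'}(1-M/N)^i,$$
which is convex with negative derivative on $[0,N]$. By Pascal's rule,
$$\binom K{t+1}-\binom{K-r'}{t+1}=\sum_{i=1}^{r'}\binom{K-i}t.$$
Averaging the baseline points with weights $\binom Kt\mu^t(1-\mu)^{K-t}$ therefore gives the point $(N\mu,D(N\mu))$. Thus $R^{\rm base}\le D$, and it suffices to show that $R^\star$ lies on or above every tangent to $D/c$.

Take such a tangent, and let $a$ be its value at $M=0$. Then $0<a\le r'/c<N/2$. Apply Lemma 1 with this $a$, and put $m=\ell-1$. Since $\sum_{j=\ell}^sjw_j=sa-\binom s2-\binom\ell2$, the line $a-\lambda_\ell M$ passes through
$$(x,\rho)=\left(\frac{N-m}s,\ \frac12\Big(s-1+\frac{m\ell}s\Big)\right),\qquad0<x\le N.$$
It remains to prove $D(x)\le c\rho$. Indeed, the line of Lemma 1 then agrees with the tangent at $0$ and is no lower at $x$, so it is no lower for any $M\ge0$.

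Put $\mu=x/N\le1/s$. Summing the geometric series and using $N=sx+m$ gives
$$D(x)\le\Big(s-1+\frac mx\Big)\big(1-(1-\mu)^N\big).\tag{7}$$
If $m=0$, the right side is at most $s-1=2\rho$, and we are done.

Let $m\ge1$. We first show that $s\ge2\ell$. The weights $w_\ell,\dots,w_s$ are nonincreasing and sum to $a-m$. Together with $N>2a$ and $\lambda_\ell\ge m$, this gives
$$m(2a-m)<m(N-m)\le\sum_{j=\ell}^sjw_j\le(a-m)\frac{\ell+s}2.$$
If $s\le2m+1$, then $\ell+s\le3m+2$, and the display implies $m^2+2m<a(2-m)$. This is false for $m\ge2$. It is also false for $m=1$, because then $a\le s\le3$. Hence $s\ge2m+2=2\ell$.

Now let $y=-N\ln(1-\mu)$. The inequality $z\le2\sinh(z/2)$ at $z=y/N$ reads $y\le x/\sqrt{1-\mu}$. Therefore
$$\frac{\ell(s-1)}s\cdot\frac{x^2}{y^2}\ \ge\ \ell\Big(1-\frac1s\Big)^2\ \ge\ \ell-\frac{2\ell}s\ \ge\ m.\tag{8}$$
Let $q=\big(1+\sqrt{1+y^{-2}}\big)/2$, so that $4q(q-1)=y^{-2}$. By the arithmetic-geometric mean inequality and (8),
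$$(q-1)(s-1)+q\,\frac{m\ell}s\ \ge\ \frac1y\sqrt{\frac{m\ell(s-1)}s}\ \ge\ \frac mx.$$
Equivalently, $s-1+m/x\le2q\rho$. Substituting in (7) and using (4), we obtain
$$D(x)\le2q\,(1-e^{-y})\,\rho\le c\rho.\qquad∎$$
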